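# A Tight Lower Bound for Two Classes of Truthful Point-Based Forecasting Competitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Frongillo et al. [2020] showed that the truthful ELF mechanism finds the best of $n$ forecasters, with accuracy gap $\epsilon$ and failure probability $\delta$, from $O(n\epsilon^{-2}\ln(n/\delta))$ events. They proposed SHELF as an exponential improvement. Both mechanisms award random points on each event and select the highest total. We show that ELF's bound is optimal in all three parameters, for $\epsilon\le 1/16$ and $\delta\le 1/10$, within two classes of such mechanisms. The first consists of the truthful mechanisms that apply one light-tailed point rule to every event, however many events there are, and eventually resolve every positive gap. The second allows arbitrary and varying rules, provided each is truthful from any standings. Points may be real-valued and arbitrarily correlated across forecasters, and no symmetry or continuity is assumed. We also make SHELF truthful by damping and correlating its coins, and the repaired mechanism meets the bound.

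## 1 Introduction

Most forecasting competitions are *tallies*: each event gives out points, and the highest total wins. The three mechanisms in Frongillo et al. [2020] all have this form.

- The simple average mechanism gives each forecaster her quadratic score. It needs $O(\epsilon^{-2}\ln(n/\delta))$ events but is not truthful.
- ELF [Witkowski et al., 2018] raffles a single point per event. It is truthful, but its event bound is larger by a factor of $n$.
- SHELF gives each forecaster her own coin, with success probability equal to her score. It was meant to be both efficient and truthful.

The manuscript itself flags a flaw in the truthfulness argument for SHELF, and the claim is in fact false (Section 3). One might still hope that other point values, other correlations between the coins, or another tiebreaking order would rescue it.

We show that they do not. For $\epsilon\le1/16$ and $\delta\le1/10$, a tally mechanism needs

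$$\Omega\!\left(\frac{n}{\epsilon^2}\ln\frac n\delta\right)$$

events under either of the following conditions (Theorem 18).

**(a)** It uses one light-tailed point rule, is truthful for infinitely many numbers of events, and eventually resolves every positive gap. Without the last requirement, the bound still holds for all sufficiently small $\epsilon$.

**(b)** Each of its point rules is truthful from any standings. Here the rules may have arbitrary tails and may depend on the event, the number of events, $\epsilon$ and $\delta$.

ELF lies in both classes and matches the bound, as does the repaired SHELF of Section 3.

The main step is a rigidity theorem for class (a). Truthfulness restricts only a forecaster's own chance of winning. We show that it nevertheless imposes a first-order condition on the entire joint law of the point margins, including the margins between her rivals (Theorem 13). That condition acts like a local privacy constraint. For reports in $[1/4,3/4]$, the margins from one event carry at most $\log_2 12$ bits of information, whatever $n$ is (Theorem 16).

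The closest earlier results are the $\Omega(n\log n)$ bound for ELF [Frongillo et al., 2020, Theorem 12] and its extension, through wagering mechanisms, to symmetric ELF-like mechanisms that award one point to one forecaster per event [Frongillo et al., 2021, Appendix A.3]. Neither bound grows with $1/\epsilon$ or $1/\delta$. Neither covers rules that score many forecasters at once, which is the idea behind SHELF. Komiyama et al. [2025, Appendix B.3] show that one such rule, with a separate lottery for each forecaster, is not truthful. They also conjecture a polynomial cost of exact truthfulness in the online setting. Frongillo et al. [2021] obtain logarithmic dependence on $n$ under approximate truthfulness.

We make no claim about mechanisms that are not tallies, or about tallies outside both classes. An example of the latter would be a rule tuned to one number of events and truthful only before any points are drawn.

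## 2 Model and Definitions

There are $n\ge2$ forecasters and $m$ independent binary events. Event $k$ has true probability $\theta_k\in[0,1]$ and outcome $x_k$. Forecaster $i$ regards the events as independent, has beliefs $\hat\theta_{i,k}\in(0,1)$, and reports $y_{i,k}\in[0,1]$. A selection mechanism $M$ maps the reports and outcomes to a random winner.

The quadratic score is $R(t,x)=1-(t-x)^2$. The accuracy of forecaster $i$ is $a_i=1-\frac1m\sum_k(y_{i,k}-\theta_k)^2$, and the *gap* is the difference between the two largest accuracies. The average scores of $i$ and $j$ differ by $a_i-a_j$ in expectation [Frongillo et al., 2020, Corollary 9].

**Definition 1.** $M$ is **truthful** for $m$ events if, whatever the others report, each forecaster maximizes her subjective probability of winning by reporting her beliefs. It is **strictly truthful** if no other report does as well.

**Definition 2.** Let $m_\delta(M,n,\epsilon)$ be the least $m_0\ge1$ such that $M$ selects the most accurate forecaster with probability at least $1-\delta$ on every instance with at least $m_0$ events and gap at least $\epsilon$. It is infinite if there is no such $m_0$. We call $M$ **limit accurate** if, for some $\delta<1/2$, it is finite for every $\epsilon>0$.

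This is a weak form of the limit accuracy of Witkowski et al. [2023]. From now on $n$ is fixed, and $y\in[0,1]^n$ denotes the reports on a single event.

**Definition 3.** A **point rule** $\mu$ measurably assigns a probability law $\mu(y,x)$ on $\mathbb R^n$ to each $y$ and each outcome $x$. A **tally mechanism** has a point rule for each $m$ and each event $k\le m$. Given the reports and outcomes, it draws point vectors $V_1,\dots,V_m$ independently from these rules and selects the largest coordinate of $F=\sum_kV_k$. Ties are broken by an independent random priority order $\pi$ with any fixed law.

The mechanism is **stationary** if it uses the same rule $\mu$ for all $m$ and $k$. It is then **light-tailed** if $\sup_{y,x}\int e^{t\|v\|}\,d\mu(y,x)<\infty$ for every $t>0$.

Rules may depend on $n$, and bounded points are light-tailed.

**Definition 4.** A point rule is **truthful from any standings** if, for every $z\in\mathbb R^n$, the one-event contest with totals $z+V$ is truthful.

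ELF has this property. A higher score moves probability from each rival to its owner at a rate that does not depend on the outcome.

### 2.1 Useful facts

For functions $q_0,q_1$, write $q_\theta=\theta q_1+(1-\theta)q_0$. Similarly, write $\mu(y,\theta)=\theta\mu(y,1)+(1-\theta)\mu(y,0)$.

**Definition 5.** Bounded measurable functions $q_0,q_1$ on $(0,1)$ form an **envelope pair** if, for all $0<a<b<1$,

$$q_b(b)-q_a(a)=\int_a^b\big(q_1(t)-q_0(t)\big)\,dt. \tag{1}$$

Envelope pairs form a vector space containing all constant pairs. The first part of the next lemma is classical [Savage, 1971].

**Lemma 6.** *Every bounded measurable proper scoring rule $q_x(t)$ is an envelope pair. For every nonnegative envelope pair, $q_t(t)/t$ is nonincreasing.*

*Proof.* Let $G(t)=q_t(t)$. For a proper rule, $G(t)=\sup_uq_t(u)$ is convex and has subgradient $q_1(t)-q_0(t)$ at $t$. This gives (1). For a nonnegative envelope pair, $G$ is Lipschitz and $G'=q_1-q_0\le G/t$ almost everywhere. □

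Let $\bar V$ be $V$ with its coordinate average subtracted from every coordinate. The winner depends only on $\bar V_1,\dots,\bar V_m$ and $\pi$.

**Definition 7.** A point rule has the **envelope property** if, for every Borel set $E$, the functions $q_x(y)=P_{\mu(y,x)}(\bar V\in E)$ form an envelope pair in each coordinate of $y$ when the other coordinates are fixed.

We restate this in terms of measures. Fix $i$ and $y_{-i}$, and abbreviate $\mu((t,y_{-i}),\theta)$ to $\mu(t;\theta)$. A *defect* of $i$ is a signed measure of the form

$$\nu=\mu(b;b)-\mu(a;a)-\int_a^b\big(\mu(t;1)-\mu(t;0)\big)\,dt,\qquad 0<a<b<1. \tag{2}$$

Put $D_j(v)=v_j-v_i$. For $S\subseteq[n]\setminus\{i\}$, let $D_S=(D_j)_{j\in S}$, and let $\nu_S$ be the image of $\nu$ under $D_S$. Since $\nu$ has total mass zero, $\nu_\emptyset=0$. The vectors $\bar v$ and $D_{[n]\setminus\{i\}}(v)$ determine each other. So the envelope property says exactly that $\nu_{[n]\setminus\{i\}}=0$ for every $i$ and every defect $\nu$ of $i$.

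**Lemma 8.** *If every point rule of a tally mechanism is truthful from any standings, then the mechanism is truthful for every $m$, and every rule has the envelope property.*

*Proof.* Under a forecaster's beliefs, the total from the other events is independent of event $k$. Conditioning on that total shows that correcting her $k$th report cannot hurt her. Correcting her reports one at a time proves truthfulness.

Now let $f_z(v)$ be the probability that $i$ wins with totals $z+v$. The rule $q_x(t)=\int f_z\,d\mu(t;x)$ is proper, so $\int f_z\,d\nu=0$ for each defect $\nu$ of $i$. Take $z_i=0$ and $z_j=-u_j$, where $u_j$ avoids the countably many atoms of $D_j$ under $|\nu|$. We obtain $\nu(D_j\le u_j\text{ for all }j\ne i)=0$. Thus the distribution function of $\nu_{[n]\setminus\{i\}}$ vanishes on a dense set, and the measure is zero. □

## 3 Correlated SHELF

SHELF independently gives each forecaster $j$ a point with probability $R(y_j,x)$ and breaks ties uniformly. Consider one event, a forecaster with belief $1/2$, and two rivals who report $1$. If she reports $t$, she wins with probability

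$$\frac12\cdot\frac{R(t,1)}3+\frac12\cdot\frac{1+2R(t,0)}3 .$$

This is uniquely maximized at $t=1/3$, so SHELF is not truthful.

The following mechanism $M_C$ repairs it. On each event:

1. Draw $\tau$ uniformly from $(0,1)$. Put $s_j=1$ if $y_j>\tau$, and $s_j=-1$ otherwise.
2. Draw $W$ uniformly from $\{-1,1\}^n$.
3. Set $V=W$ with probability $\frac12\big(1+(x-\tau)\operatorname{sgn}\langle s,W\rangle\big)$, and $V=-W$ otherwise. Here $\operatorname{sgn}0=0$.

Ties are broken uniformly. As in SHELF, every forecaster receives one of two point values on every event. The random threshold comes from the representation of scoring rules in Schervish [1989]. The sign flip adapts the hypercube sampler that Duchi et al. [2018] use for local privacy.

Given $\tau$, the law of the points is

$$P(V=v\mid\tau)=2^{-n}\big(1+(x-\tau)\operatorname{sgn}\langle s,v\rangle\big). \tag{3}$$

### 3.1 Truthfulness

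**Theorem 9.** *The point rule of $M_C$ is truthful from any standings, and $M_C$ is strictly truthful for every $m$.*

*Proof.* Fix $i$, $y_{-i}$ and standings $z$. The winning probability $f_z(v)$ is nondecreasing in $v_i$. Let $U=\sum_{j\ne i}s_jW_j$. By (3), changing $s_i$ from $-1$ to $1$ increases $i$'s chance of winning by $(x-\tau)\gamma(\tau)$, where

$$\gamma(\tau)=\tfrac12\,\mathbb E\Big[\big(f_z(1,W_{-i})-f_z(-1,W_{-i})\big)\big(\operatorname{sgn}(U+1)-\operatorname{sgn}(U-1)\big)\Big]\ge0 .$$

This coefficient depends on neither $x$ nor $y_i$. With belief $\hat\theta$, her chance of winning is therefore a constant plus $\int_0^{y_i}(\hat\theta-\tau)\gamma(\tau)\,d\tau$. This is maximized at $y_i=\hat\theta$.

If all coordinates of $z$ are equal, then $\gamma>0$ and the maximizer is unique. The other events produce such standings with positive probability. So each correction of a false report in the proof of Lemma 8 is a strict improvement. □

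### 3.2 Efficiency

**Theorem 10.** $m_\delta(M_C,n,\epsilon)\le\left\lceil\frac{24n}{\epsilon^2}\ln\frac n\delta\right\rceil$.

*Proof.* Let $\sigma=\frac1n\mathbb E|\sum_jW_j|$. The sum has second moment $n$ and fourth moment at most $3n^2$, so Hölder's inequality gives $\sigma\ge1/\sqrt{3n}$. By (3) and symmetry, forecaster $j$'s expected points are

$$\sigma\int_0^1(x-\tau)s_j\,d\tau=\sigma\big(R(y_j,x)-\tfrac12\big).$$

The best forecaster's lead over any rival is thus a sum of $m$ independent variables in $[-2,2]$, with total mean at least $m\sigma\epsilon$. By Hoeffding's inequality, the lead is nonpositive with probability at most $e^{-m\epsilon^2/(24n)}$. A union bound over the rivals finishes the proof. □

## 4 Stationary tally mechanisms

Throughout this section, $M$ is a stationary, light-tailed tally mechanism with point rule $\mu$.

### 4.1 Accuracy

We have not assumed that points are related to quadratic scores. Limit accuracy forces them to be.

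**Lemma 11.** *If $M$ is limit accurate, there is a $c>0$ such that, for all $y,x,j,l$,*

$$\int(v_j-v_l)\,d\mu(y,x)=c\big(R(y_j,x)-R(y_l,x)\big).$$

*Proof.* For $\omega=(y,x)$, let $r(\omega)=(R(y_j,x))_j$, and let $d(\omega)$ be the mean of $\mu(y,x)$. Let $\omega^j=(e_j,1)$, so that $r(\omega^j)=e_j$. Consider finite sums $r=\sum_\omega w_\omega r(\omega)$ and $d=\sum_\omega w_\omega d(\omega)$ with the same nonnegative weights. We claim that

$$\arg\max_j r_j\subseteq\arg\max_j d_j. \tag{4}$$

First suppose the weights are integers and $r$ has a unique largest coordinate $j$. Form a block containing, for each $\omega=(y,x)$, exactly $w_\omega$ events with reports $y$ and true probability $x$. Repeating the block gives arbitrarily long instances in which $j$ is best by a fixed gap. If some $d_l>d_j$, the law of large numbers makes her chance of winning tend to zero. This contradicts limit accuracy. Scaling and continuity extend the conclusion to real weights. If $j$ is one of several largest coordinates of $r$, add a vanishing weight on $\omega^j$. This proves (4).

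Write $u\equiv u'$ when $u-u'$ is a multiple of the all-ones vector $\mathbf 1$. Applying (4) to $\sum_je_j$ gives $\sum_jd(\omega^j)\equiv0$. Applying it to $\sum_{j\ne l}e_j$ then gives $d(\omega^l)\equiv c_le_l$ for some $c_l$. Since these vectors sum to a multiple of $\mathbf 1$, all the $c_l$ have a common value $c$, and $c\ge0$ by (4). For any $\omega$, applying (4) to

$$r(\omega)+\sum_j\big(1-r_j(\omega)\big)e_j=\mathbf 1$$

gives $d(\omega)\equiv c\,r(\omega)$.

Suppose $c=0$, and consider many copies of $\omega^1$. The margin $v_1-v_2$ has mean zero. If its variance were positive, the central limit theorem would bound forecaster 1's chance of winning by $1/2+o(1)$. So the margin is zero almost surely, and $\pi$ must place 1 before 2 with probability greater than $1/2$. Copies of $\omega^2$ give the opposite conclusion. Hence $c>0$. □

### 4.2 Truthfulness

Call $\kappa$ a *subjective law* of $i$ if it is a mixture of laws $\mu(y,y_i)$ with $y_i\in(0,1)$. These are the point distributions that $i$ anticipates when she reports honestly.

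By Lemma 11, an honest forecaster never expects to trail anyone. We extract information from the rare event that a chosen set $S$ of rivals catches up with her. For a defect $\nu$ of $i$, put

$$\hat\nu(\lambda)=\int e^{\langle\lambda,D_S\rangle}\,d\nu,\qquad\lambda\in\mathbb R^S.$$

The next proof uses the exponential tilting behind Cramér's theorem and Gibbs conditioning [Dembo and Zeitouni, 1998]. It also uses a sign-reversal device familiar from cone decompositions [Lawrence, 1991].

**Lemma 12.** *Let $M$ be truthful for infinitely many $m$. Let $S\subseteq[n]\setminus\{i\}$ be nonempty, and let $\nu$ be a defect of $i$ with $\nu_T=0$ for all $T\subsetneq S$. Let $\kappa$ be a subjective law of $i$, and put $\Lambda(\lambda)=\int e^{\langle\lambda,D_S\rangle}d\kappa$. Suppose that $\kappa$ and $\lambda$ satisfy the following.*

1. *No nonzero $u$ has $\langle u,D_S\rangle=0$ almost surely under $\kappa$.*
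2. *$\nabla\Lambda(\lambda)=0$.*
3. *For each $l\notin S\cup\{i\}$, there is a $t_l>0$ with $\int e^{t_lD_l}d\kappa<\Lambda(\lambda)$.*

*Then $\hat\nu(\lambda)=0$.*

*Proof.* **Reduction to a bounded density.** In the notation of (2), let $\kappa_*$ be the equal mixture of $\mu(a;a)$, $\mu(b;b)$ and the average of $\mu(t;t)$ over $t\in[a,b]$. This is a subjective law, and $|\nu|\le C\kappa_*$ for some $C$.

Replace $\kappa$ by $(1-\eta)\kappa+\eta\kappa_*$. By condition 1, the Hessian of $\Lambda$ is positive definite. The implicit function theorem therefore gives critical points for the new laws that converge to $\lambda$ as $\eta\to0$. Conditions 1 and 3 persist for small $\eta$, and $\hat\nu$ is continuous. So we may assume that $\nu=h\kappa$ with $h$ bounded.

**Using truthfulness.** Take an $m$ for which $M$ is truthful. Let $V_1,\dots,V_m$ be independent with law $\kappa$, and let $f(v)$ be the probability that $i$ wins when $V_1$ is replaced by $v$.

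To realize $V_2,\dots,V_m$ in the competition, sample the reports on those events from the mixture defining $\kappa$, and give $i$ beliefs equal to her sampled reports. On event 1, let her rivals report the $y_{-i}$ used in (2). For every sample and every belief about event 1, she cannot gain by misreporting that event alone. Averaging over samples shows that $q_x(t)=\int f\,d\mu(t;x)$ is proper. Lemma 6 gives

$$0=\int f\,d\nu=\mathbb E\big[h(V_1)\,\mathbb 1\{i\text{ wins}\}\big]. \tag{5}$$

**Isolating $S$.** Let $Z_j=F_j-F_i$. Let $B_j$ indicate that $j$ beats $i$, meaning that $Z_j>0$, or that $Z_j=0$ and $j$ precedes $i$ in $\pi$. Then $\mathbb 1\{i\text{ wins}\}=\prod_{j\ne i}(1-B_j)$.

By condition 3 and Markov's inequality, there is a $\zeta\in(0,1)$ with $P(Z_l\ge0)\le(\zeta\Lambda(\lambda))^m$ for every $l\notin S\cup\{i\}$. So (5) implies

$$\Big|\mathbb E\Big[h(V_1)\prod_{j\in S}(1-B_j)\Big]\Big|\le n\|h\|_\infty\big(\zeta\Lambda(\lambda)\big)^m. \tag{6}$$

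For $T\subsetneq S$, the product $\prod_{j\in T}B_j$ depends on $V_1$ only through $D_T(V_1)$. Since $\nu_T=0$, its expectation against $h(V_1)$ is zero. Thus only the top monomial in the expansion of the product contributes to (6). The same bound therefore holds with the product replaced by

$$J=\prod_{j\in S:\,\lambda_j>0}B_j\prod_{j\in S:\,\lambda_j\le0}(1-B_j),$$

whose top monomial is the same up to sign. By exchangeability, we may also replace $h(V_1)$ by $\bar h=\frac1m\sum_kh(V_k)$.

**Tilting.** Let $Q$ make the $V_k$ independent with law $e^{\langle\lambda,D_S\rangle}\kappa/\Lambda(\lambda)$, leaving $\pi$ unchanged. Put $Y=Je^{-\langle\lambda,Z_S\rangle}$. The choice of $J$ ensures $0\le Y\le1$, and our bound becomes

$$\big|\mathbb E_Q[\bar hY]\big|\le n\|h\|_\infty\zeta^m. \tag{7}$$

By conditions 1 and 2, under $Q$ each $D_S(V_k)$ has mean zero and positive definite covariance. Consider the event that, for each $j\in S$, the value $Z_j/\sqrt m$ lies in $(0,1)$ if $\lambda_j>0$ and in $(-1,0)$ otherwise. By the central limit theorem, its probability is at least some $c_0>0$ for all large $m$. Hence $\mathbb E_QY\ge c_0e^{-\|\lambda\|_1\sqrt m}$.

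Let $\alpha=\mathbb E_Qh(V_1)=\hat\nu(\lambda)/\Lambda(\lambda)$, and suppose $\alpha>0$. Hoeffding's inequality gives $Q(\bar h<\alpha/2)\le e^{-c_1m}$ for some $c_1>0$. Therefore

$$\mathbb E_Q[\bar hY]\ge\tfrac\alpha2c_0e^{-\|\lambda\|_1\sqrt m}-2\|h\|_\infty e^{-c_1m}.$$

This contradicts (7) for large $m$. The same argument with $-h$ excludes $\alpha<0$. □

**Theorem 13.** *If a stationary, light-tailed tally mechanism is limit accurate and truthful for infinitely many $m$, then its point rule has the envelope property.*

*Proof.* Rescale the points so that $c=1$ in Lemma 11. We prove by induction on $|A|$ that, for every $A\subseteq[n]$, every $i\in A$ and every defect $\nu$ of $i$, we have $\nu_{A\setminus\{i\}}=0$. This holds when $|A|=1$. Let $|A|\ge2$, fix $i\in A$, and put $S=A\setminus\{i\}$.

**Step 1: a family of zeros of $\hat\nu$.** For $B\subseteq[n]$, let $y^B$ be the profile in which members of $B$ report $1/4$ and everyone else reports $3/4$. Put $\kappa_B=\mu(y^B,1/4)$. This is a subjective law of every member of $B$. Since $R(3/4,x)-R(1/4,x)=x-1/2$, Lemma 11 gives the following means.

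- Under $\kappa_A$, the vector $D_S$ has mean $0$, and $D_l$ has mean $-1/4$ for $l\notin A$.
- For $j\in S$, the mean of $D_S$ is $(x-\frac12)e_j$ under $\mu(y^{A\setminus\{j\}},x)$, and hence $-\frac14e_j$ under $\kappa_{A\setminus\{j\}}$.

Let $\Lambda_0$ and $\Lambda_j$ be the moment generating functions of $D_S$ under $\kappa_A$ and $\kappa_{A\setminus\{j\}}$, respectively. Let $\Lambda_+=\sum_{j\in S}\Lambda_j$. Jensen's inequality gives $\Lambda_0\ge1$, with equality exactly on the subspace

$$N=\{u\in\mathbb R^S:\langle u,D_S\rangle=0\ \text{almost surely under }\kappa_A\}.$$

For any $u\ne0$, we can choose $j$ and $x$ with $u_j(x-\frac12)>0$. Then $\langle u,D_S\rangle>0$ with positive probability under $\kappa_{A\setminus\{j\}}$. So the convex function $\Lambda_+$ tends to infinity along every ray from the origin, and has bounded sublevel sets. Its Hessian is also positive definite. It follows that, for $w\in(0,\infty)^S$, the function $\Lambda_0+\sum_jw_j\Lambda_j$ has a unique minimizer $\lambda(w)$.

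We apply Lemma 12 at $\lambda(w)$ to the normalization of $\kappa_A+\sum_jw_j\kappa_{A\setminus\{j\}}$. Conditions 1 and 2 hold by the previous paragraph, and the induction hypothesis gives $\nu_T=0$ for $T\subsetneq S$. For $l\notin A$, the negative mean of $D_l$ gives a $t_l>0$ with $\int e^{t_lD_l}d\kappa_A<1$. Together with $\Lambda_0\ge1$, this gives condition 3 for small $w$. Thus

$$\hat\nu(\lambda(w))=0\quad\text{for every defect }\nu\text{ of }i\text{ and all sufficiently small }w\in(0,\infty)^S. \tag{8}$$

**Step 2: forecasters who agree must receive noisy margins.** We show that $N=\{0\}$. First suppose that $N$ contains a vector with nonzero coordinate sum. Since $\nabla\Lambda_+(0)=-\frac14\mathbf 1$, there is then a $u\in N$ with $\Lambda_+(u)<\Lambda_+(0)$. Put $\lambda^\eta=\lambda(\eta\mathbf 1)$. By minimality,

$$\Lambda_0(\lambda^\eta)+\eta\Lambda_+(\lambda^\eta)\le1+\eta\Lambda_+(u).$$

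So $\Lambda_+(\lambda^\eta)\le\Lambda_+(u)$, and $\Lambda_0(\lambda^\eta)\to1$ as $\eta\to0$. A subsequence therefore converges to some $\lambda^*\in N$ with $\Lambda_+(\lambda^*)<\Lambda_+(0)$. Convexity of $\Lambda_+$ gives $\sum_j\lambda^*_j>0$.

Let $L=\langle\lambda^*,D_S\rangle$. By (8) and continuity, every defect of $i$ integrates $e^L$ to zero. It also integrates $1$ to zero. The same holds for each $D_j$, because $\int D_j\,d\mu(t;x)=R(y_j,x)-R(t,x)$ is an envelope pair. With the rivals reporting $y^A_{-i}$, it follows that

$$q_x(t)=\int\big(e^L-1-L\big)\,d\mu(t;x)$$

is a nonnegative envelope pair. Since $\lambda^*\in N$, we have $q_{1/4}(1/4)=0$. Lemma 6 gives $q_{3/4}(3/4)=0$, so $L=0$ almost surely under $\mu(3/4;0)$. But by Lemma 11, the mean of $L$ under that law is $\frac12\sum_j\lambda_j^*>0$. This is a contradiction.

Hence every vector in $N$ has coordinate sum zero. Equivalently, if $\sum_{j\in A}u_j=0$ and $\sum_{j\in A}u_jv_j=0$ almost surely under $\kappa_A$, then $u_i=0$. The law $\kappa_A$ does not depend on $i$, and the argument applies to every $i\in A$. So every such relation is trivial, and $N=\{0\}$.

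**Step 3: the zeros fill an open set.** By Step 2, the matrix $\Sigma=\nabla^2\Lambda_0(0)$ is invertible. Apply the implicit function theorem at $(\lambda,w)=(0,0)$ to

$$\nabla\Lambda_0(\lambda)+\sum_{j\in S}w_j\nabla\Lambda_j(\lambda)=0 .$$

It shows that $\lambda(w)$ extends smoothly to a neighborhood of $w=0$, with derivative $\frac14\Sigma^{-1}$ at $0$. This map is a local diffeomorphism, so (8) makes $\hat\nu$ vanish on a nonempty open subset of $\mathbb R^S$.

Light tails make $\hat\nu$ an entire function on $\mathbb C^S$, so it vanishes identically. In particular, the Fourier transform of $\nu_S$ is zero. Thus $\nu_S=0$, which completes the induction. □

## 5 Tally mechanisms with the envelope property

### 5.1 Information

Lemma 6 controls the effect of moving one report. Applying it to all $n$ reports in turn would lose a factor exponential in $n$. We show that a whole group can move for the price of one report.

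For the next two lemmas, let $q_0,q_1:(0,1)^n\to[0,1]$ form an envelope pair in each coordinate. The first lemma is related to the additivity of truthful wagering payoffs in Lambert et al. [2008]. Since we do not assume smoothness, it applies only where reports do not cross.

**Lemma 14.** *Fix all but two coordinates. If $[u_0,u_1]$ and $[w_0,w_1]$ are disjoint intervals in $(0,1)$, then for $(u,w)$ in their product and $x\in\{0,1\}$,*

$$\tilde q_x(u,w):=q_x(u,w)-q_x(u_0,w)-q_x(u,w_0)+q_x(u_0,w_0)=0 .$$

*Proof.* The pair $\tilde q$ satisfies (1) in each variable and vanishes when $u=u_0$ or $w=w_0$. Let $\Delta=\tilde q_1-\tilde q_0$. Then

$$\tilde q_0+u\Delta=\int_{u_0}^u\Delta(t,w)\,dt,\qquad \tilde q_0+w\Delta=\int_{w_0}^w\Delta(u,t)\,dt .$$

Let $g>0$ be the distance between the intervals, and let $K$ be the supremum of $|\Delta(u,w)|e^{-4(u+w)/g}$ on their product. Subtracting the two identities gives

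$$g|\Delta(u,w)|\le2\cdot\tfrac g4Ke^{4(u+w)/g}.$$

Hence $K\le K/2$, so $\Delta=0$. The identities then give $\tilde q_0=\tilde q_1=0$. □

**Lemma 15.** *Let $0<a<b<1$. If $y'$ is obtained from $y$ by raising any number of coordinates from $a$ to $b$, then $q_b(y')/b\le q_a(y)/a$.*

*Proof.* Call the moving coordinates $1,\dots,p$ and suppress the others. Consider the increment of $q_x$ when coordinate $j$ moves across an interval, with coordinates $1,\dots,j-1$ strictly above the interval and coordinates $j+1,\dots,p$ strictly below it. By Lemma 14, this increment does not depend on the values of those coordinates. These increments define an envelope pair $f^j$, normalized by $f^j_x(1/2)=0$, with $|f^j_x|\le1$.

Any two points of the open convex set $\{1>u_1>\dots>u_p>0\}$ are joined by axis-parallel moves within it. So there are constants $C_0,C_1$ such that, on this set,

$$q_x(u)=C_x+\sum_{j=1}^pf^j_x(u_j).$$

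For $0<\eta<a/p$ and $t\in[a,b]$, put $u_j(t)=t-j\eta$ and

$$\Gamma(t)=tC_1+(1-t)C_0+\sum_{j=1}^pf^j_{u_j(t)}\big(u_j(t)\big).$$

With $\eta'=2p^2\eta$, we have $|\Gamma(t)-q_t(u(t))|\le\eta'$. By (1), $\Gamma$ is Lipschitz, and almost everywhere

$$\Gamma'(t)=(q_1-q_0)(u(t))\le\frac{q_t(u(t))}t\le\frac{\Gamma(t)+\eta'}t .$$

So $(\Gamma(t)+\eta')/t$ is nonincreasing, which gives

$$\frac{q_b(u(b))}b\le\frac{q_a(u(a))+2\eta'}a .$$

Finally, (1) shows that moving one coordinate from $t$ to $t-j\eta$ changes $q_t$ by at most $2j\eta$. Hence $|q_t(u(t))-q_t(t,\dots,t)|\le\eta'$. Letting $\eta\to0$ proves the lemma. □

**Theorem 16.** *Let $\mu$ have the envelope property, and let $0<\alpha<1/2$. There is a probability law $\rho$ such that, for all $y\in[\alpha,1-\alpha]^n$, $x\in\{0,1\}$ and Borel sets $E$,*

$$P_{\mu(y,x)}(\bar V\in E)\le\frac{1-\alpha}{\alpha^2}\,\rho(E).$$

*Proof.* Let $\rho$ be the law of $\bar V$ under $\mu(\alpha\mathbf 1,\alpha)$, and let $q_x(y)=P_{\mu(y,x)}(\bar V\in E)$. Start at $\alpha\mathbf 1$ and visit the distinct values of $y$ in increasing order. At each stage, raise together all coordinates that have not reached their final values. The bounds of Lemma 15 telescope to $q_t(y)\le(t/\alpha)\rho(E)$, where $t=\max_jy_j$. Since $t\in[\alpha,1-\alpha]$, we also have $q_x(y)\le q_t(y)/\alpha$. □

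For $\alpha=1/4$ the constant is $12$. So for any distribution of $(y,x)$ with $y\in[1/4,3/4]^n$, the mutual information between $(y,x)$ and $\bar V$ is at most $\log_212$ bits.

### 5.2 Efficiency

The remaining task is to find one biased coordinate among $n$ through a channel of bounded information. The argument follows the pattern of lower bounds for hide-and-seek problems [Shamir, 2014] and locally private selection [Ullman, 2018].

**Lemma 17.** *Let $\epsilon\le1/16$, $\delta\le1/10$ and $m\ge8\ln(4n/\delta)$. Suppose all $m$ point rules of a tally mechanism have the envelope property. If it selects the best forecaster with probability at least $1-\delta$ on every $m$-event instance with gap at least $\epsilon$, then*

$$m\ge\frac{n}{16000\,\epsilon^2}\ln\frac n\delta .$$

*Proof.* **The instances.** Let $\beta=8\epsilon\le1/2$. Draw independent uniform signs $s_{j,k}$, and let $y_{j,k}=\frac12+\frac14s_{j,k}$. Under $P_i$, for $i\in[n]$, let $\theta_k=\frac12(1+\beta s_{i,k})$. Under $P_0$, let $\theta_k=\frac12$.

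Under $P_i$, the difference $a_i-a_j$ is $\beta/2$ times the fraction of events with $s_{j,k}\ne s_{i,k}$. By Hoeffding's inequality, these fractions are at least $1/4$ for all $j\ne i$, except with probability $ne^{-m/8}\le\delta/4$. In that case $i$ is best by a gap of at least $\epsilon$. Hence

$$P_i(i\text{ loses})\le\tfrac54\delta\le\tfrac18. \tag{9}$$

**One event.** Fix $k$, write $s=(s_{j,k})_j$, and let $\xi=2x_k-1$. By Theorem 16, given $(s,\xi)$, the vector $\bar V_k$ has a density $p(v\mid s,\xi)\le12$ with respect to a probability law $\rho_k$. With $\mathbb E_{s,\xi}$ denoting the uniform average, put

$$p_0(v)=\mathbb E_{s,\xi}\,p(v\mid s,\xi),\qquad g_{i,k}(v)=\frac{\mathbb E_{s,\xi}\big[s_i\xi\,p(v\mid s,\xi)\big]}{p_0(v)},$$

and set $g_{i,k}=0$ where $p_0=0$. Then $\bar V_k$ has density $p_0$ under $P_0$ and density $p_0(1+\beta g_{i,k})$ under $P_i$. Also $|g_{i,k}|\le1$ and $\mathbb E_0g_{i,k}=0$.

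The functions $1,s_1\xi,\dots,s_n\xi$ are orthonormal, so Bessel's inequality gives

$$p_0(v)^2\Big(1+\sum_ig_{i,k}(v)^2\Big)\le\mathbb E_{s,\xi}\,p(v\mid s,\xi)^2\le12\,p_0(v).$$

Dividing by $p_0$ and integrating against $\rho_k$ yields $\sum_i\mathbb E_0g_{i,k}^2\le11$.

**All events.** Let $\chi_i=\beta^2\sum_k\mathbb E_0g_{i,k}^2$ and $\chi=22m\beta^2/n$. Since $\sum_i\chi_i\le11m\beta^2$, more than $n/2$ forecasters, and hence at least two, have $\chi_i\le\chi$. Among them, fix one with

$$P_0(i\text{ wins})\le\min\{2/n,\ 1/2\}.$$

The winner is determined by $(\bar V_1,\dots,\bar V_m,\pi)$. On these variables, the likelihood ratio of $P_i$ to $P_0$ is $\ell=\prod_k(1+\beta g_{i,k}(\bar V_k))$. Independence, together with $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, gives

$$\mathbb E_0\ell^2\le e^{\chi},\qquad\mathbb E_0\ell^{-1}\le e^{2\chi}.$$

By (9) and the Cauchy–Schwarz inequality,

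$$\left(\tfrac78\right)^2\le P_i(i\text{ wins})^2\le\tfrac2ne^{\chi},\qquad \tfrac14\le P_0(i\text{ loses})^2\le\tfrac54\delta\,e^{2\chi}.$$

Since $5\le\delta^{-7/10}$, the second chain gives $\ln(1/\delta)\le\frac{20}3\chi$. The first gives $\ln n\le\chi+\ln3\le\chi+\frac12\ln(1/\delta)$. Therefore

$$\ln\frac n\delta\le11\chi=\frac{15488\,m\epsilon^2}n .\qquad\square$$

**Theorem 18.** *There is an absolute constant $c_*>0$ with the following property. Let $n\ge2$, $0<\epsilon\le1/16$ and $0<\delta\le1/10$. Let $M$ be a tally mechanism such that either*

*(a) $M$ is stationary, light-tailed, limit accurate, and truthful for infinitely many $m$; or*

*(b) every point rule of $M$ is truthful from any standings.*

*Then*

$$m_\delta(M,n,\epsilon)\ge c_*\,\frac n{\epsilon^2}\ln\frac n\delta .$$

*The mechanism $M_C$ satisfies both (a) and (b) and attains this bound up to an absolute constant factor.*

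*Proof.* By Theorem 13 in case (a) and Lemma 8 in case (b), every point rule has the envelope property. We may assume that $m_0=m_\delta(M,n,\epsilon)$ is finite. Let $m_1=\lceil8\ln(4n/\delta)\rceil$, which is at most $13\ln(n/\delta)$. Lemma 17, applied with $m=\max\{m_0,m_1\}$, gives

$$\max\Big\{m_0,\ 13\ln\frac n\delta\Big\}\ge\frac n{16000\,\epsilon^2}\ln\frac n\delta .$$

If $n/\epsilon^2>208000$, the maximum must be $m_0$, and the bound follows.

Otherwise $n<813\le\delta^{-3}$, so $n\epsilon^{-2}\ln(n/\delta)\le832000\ln(1/\delta)$. On each of $m_0$ events, let forecaster 1 report $3/4$, forecaster 2 report $1/4$, and the others report $1/2$. If every $\theta_k=3/4$, forecaster 1 is best. If every $\theta_k=1/4$, forecaster 2 is best. In both cases the gap is at least $1/16$. The likelihood ratio between the two cases is at most $3^{m_0}$, so $1-\delta\le3^{m_0}\delta$. This gives $m_0\ge\frac12\ln(1/\delta)$. Thus $c_*=1/(2\cdot10^6)$ works in both ranges.

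The statement about $M_C$ follows from Theorems 9 and 10. □

**Corollary 19.** *Let $M$ be any stationary, light-tailed tally mechanism that is truthful for infinitely many $m$, and let $\delta\le1/10$. Then the bound of Theorem 18 holds for all $\epsilon$ below a positive threshold that may depend on $M$, $n$ and $\delta$.*

*Proof.* If $M$ is limit accurate, apply Theorem 18. Otherwise $m_\delta(M,n,\epsilon)$ is infinite for some $\epsilon>0$, and hence for every smaller $\epsilon$. □
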